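# The Noise Floor of Q-Learning with Time-Varying Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the variance term can be in a convergence bound for constant-stepsize Q-learning with $\epsilon$-softmax learning policies. Fix the discount factor, and consider an MDP with $n$ states and $m$ actions in which some policy induces an irreducible chain. For stepsize $\alpha$ and temperature $\tau$, we show that the long-run mean-square error is
$$\mathcal O\Big(\alpha\log(2nm)+\min\big\{n^2\alpha^2/\tau^2,\ n\alpha\log(m/\epsilon)\big\}\Big).$$
No visitation probability, mixing time, or hitting time appears. We then construct two-action MDPs that attain this bound. For bounded $n$, they do so for every choice of $(\alpha,\epsilon,\tau)$. For small $\alpha$ and $\epsilon$, they also attain the dependence on $n$, at all temperatures up to order $\sqrt{n\alpha/\log n}$. In particular, with a fixed small $\epsilon$, the worst-case error of $\epsilon$-greedy Q-learning is $\Theta(\min\{1,n\alpha\})$, whereas that of off-policy Q-learning is $\mathcal O(\alpha\log n)$.

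On the technical side, the upper bound weights the visit frequencies by an exponential of the error and compares the result with the unweighted frequencies through the Markov chain tree theorem. The lower bounds use Q-values as memory: a chain of states records a rare estimation error and then delays its correction.

## 1 Introduction

Q-learning [14] is a basic algorithm of reinforcement learning (RL). With a constant stepsize, its iterates keep fluctuating around the optimal Q-function $Q^*$. Convergence bounds therefore consist of a decaying bias term and a persistent variance term. The variance term dictates the stepsize needed for a given accuracy.

Most of the theory concerns a stationary learning policy, that is, off-policy sampling. Nanda and Chen [8] treat on-policy sampling, where the learning policy mixes the uniform policy with a softmax of the current iterate. Assuming only that some policy $\pi_b$ induces an irreducible chain, they obtain the variance term
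$$c_2\alpha+c_3\alpha^2\log^4(c_4/\alpha),\qquad c_2\propto\frac{1}{\lambda^{3r_b+1}\mu_{\pi_b,\min}^3\delta_b^3},\qquad c_3\propto\frac{1}{\tau^2\lambda^{6r_b+4}\mu_{\pi_b,\min}^6\delta_b^6},\tag{1}$$
where we display only the main factors. Here $\lambda=\epsilon/m$, $\mu_{\pi_b,\min}$ is the least stationary probability under $\pi_b$, and $\delta_b$ is a lower bound on the $r_b$-step transition probabilities of the lazy chain.

Some of these factors could be artifacts of the proof. Others could reflect a real cost, because an on-policy learner decides when to revisit an estimate by looking at that estimate.

> *This paper identifies which factors in the variance term are unavoidable.*

### 1.1 Main Contributions

We study the *noise floor*, the long-run value of $\mathbb E\|Q_k-Q^*\|_\infty^2$. Every valid variance term is at least this large.

- **An upper bound free of exploration constants.** Theorem 1 shows that, in the long run, $r_b$, $\delta_b$, $\mu_{\pi_b,\min}$, all powers of $1/\lambda$, and the factor $\log^4(c_4/\alpha)$ can be removed from (1). It also covers $\epsilon$-greedy policies ($\tau=0$) and Boltzmann policies ($\epsilon=0$).

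- **Matching lower bounds.** One can eliminate either the factor $1/\tau^2$ or the factor $\log(1/\epsilon)$, but not both (Theorem 2). Their coefficients $n^2$ and $n$ are also optimal (Theorems 3 and 4). Thus on-policy sampling can increase the dependence of the noise floor on the number of states from logarithmic to polynomial.

### 1.2 Related Literature

**Off-policy Q-learning.** Finite-time bounds appear in [3, 7, 12], and the sharp dependence on the horizon in [6]. The recent bound of Peng [11] uses a stepsize that depends logarithmically on the run length and on the least visitation probability. Zhang and Xie [16] describe the stationary law as $\alpha\to0$ on a fixed instance. Our bound is uniform over all instances of a given size, although its dependence on the horizon is weaker than that of [6, 11].

**On-policy Q-learning.** The closest work is [8]. Singh et al. [13] give high-probability and regret bounds for Boltzmann and smoothed $\epsilon$-greedy policies. The exploration condition of [12] also allows nonstationary policies. These bounds all deteriorate with the least visitation probability. Allmeier and Gast [1] compute the order-$\alpha$ bias of stochastic approximation with iterate-dependent transitions on a fixed instance. To our knowledge, the worst-case noise floor has not been determined before.

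**Adaptive sampling.** An underestimated action is tried less often, so its error persists. This is the *hot stove effect* of Denrell and March [5], quantified for logit choice by Denrell [4]. Theorem 2 embeds that known mechanism in an MDP. Theorems 3 and 4 amplify it with chains resembling the combination locks used to show slow exploration [15]. Our chains have a different purpose, since they create error even when $Q_0=Q^*$.

Section 2 gives the setting and Section 3 the results. Sections 4 and 5 contain the proofs, with technical steps deferred to the appendices. Section 6 concludes.

## 2 Background

### 2.1 Reinforcement Learning

An MDP has $n$ states, $m$ actions, a kernel $p(s'\mid s,a)$, rewards $r(s,a)\in[-1,1]$, and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $\|\cdot\|=\|\cdot\|_\infty$. The Bellman operator
$$[\mathcal H(Q)](s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a')$$
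is a $\gamma$-contraction with fixed point $Q^*$.

### 2.2 Q-Learning with Time-Varying Learning Policies

Fix $\alpha\in(0,1]$, a state $S_0$, and a table $Q_0$ with $\|Q_0\|\le H$. At time $k$, draw $A_k\sim\pi_k(\cdot\mid S_k)$ and $S_{k+1}\sim p(\cdot\mid S_k,A_k)$, and update one entry:
$$Q_{k+1}(S_k,A_k)=(1-\alpha)Q_k(S_k,A_k)+\alpha\Big(r(S_k,A_k)+\gamma\max_{a}Q_k(S_{k+1},a)\Big).$$
Then $\|Q_k\|\le H$ for all $k$. The learning policy is
$$\pi_k(a\mid s)=\frac{\epsilon}{m}+(1-\epsilon)\frac{e^{Q_k(s,a)/\tau}}{\sum_{a'}e^{Q_k(s,a')/\tau}},\tag{2}$$
where $\epsilon\in[0,1]$, $\tau\ge0$, and $\epsilon+\tau>0$. For $\tau=0$, the softmax is uniform over the maximizing actions.

Set $\ell=\log(m/\epsilon)$, with the convention $1/0=\infty$. Let $x_k=Q_k-Q^*$. The noise floor and its last-iterate version are
$$\mathcal V=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|x_k\|^2,\qquad \mathcal V^+=\limsup_{k\to\infty}\mathbb E\|x_k\|^2.$$
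They satisfy $\mathcal V\le\mathcal V^+\le4H^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$. We do not optimize numerical constants.

## 3 Main Results

We use the assumption of [8].

**Assumption 1.** Some stationary policy induces an irreducible Markov chain on the states.

### 3.1 An Upper Bound

**Theorem 1.** *Under Assumption 1, there is an absolute constant $C_0$ such that*
$$\mathcal V\le C_0\left(H^4\alpha\log(2nm)+\min\left\{\frac{H^8n^2\alpha^2}{\tau^2},\ H^4n\alpha\ell\right\}\right).$$
*If $\tau>0$, the same bound holds for $\mathcal V^+$.*

**Remark.** The proof gives two further statements. For a stationary learning policy with positive entries, the first term alone suffices. For the general regularized softmax of [8], the bound on $\mathcal V^+$ holds with the second entry of the minimum. Since $\mu_{\pi_b,\min}\le1/n$, the resulting bound is always $\mathcal O(c_2\alpha)$.

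### 3.2 Lower Bounds

All our examples have two actions, satisfy Assumption 1, and start from $Q_0=Q^*$. The bias term of [8] is therefore zero.

**Theorem 2.** *There is a transition kernel on five states with the following property. For every $(\alpha,\epsilon,\tau)$, the rewards can be chosen so that*
$$\mathcal V\ge c\min\big\{1,\ \alpha+\min\{\alpha^2/\tau^2,\ \alpha\ell\}\big\}.$$

Because the kernel is fixed, the parameters $r_b$, $\delta_b$, and $\mu_{\pi_b,\min}$ are absolute constants here. The next two theorems address the number of states. Define
$$\Psi=\min\big\{1,\ n^2\alpha^2/\tau^2,\ n\alpha\ell\big\}.$$

**Theorem 3.** *Let $n\ge5$, $0\le\epsilon\le1/n$, and $\alpha\le\tau\le c\sqrt\Psi/\log n$. Then some MDP with at most $n$ states has $\mathcal V\ge c\Psi$.*

**Theorem 4.** *Let $n\ge5$, $0<\epsilon\le1/10$, $n\alpha\le c\epsilon^2$, and $0\le\tau\le c\epsilon\sqrt{\alpha/(n\ell)}$. Then some MDP with at most $n$ states has $\mathcal V\ge cn\alpha\ell$.*

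Let $\mathcal V_n^*$ be the supremum of $\mathcal V$ over all initializations and all two-action MDPs that have at most $n$ states and satisfy Assumption 1.

**Corollary 1.** *Fix $\gamma$.*

1. *For each fixed $n\ge5$, uniformly in $(\alpha,\epsilon,\tau)$,*
$$\mathcal V_n^*=\Theta\big(\min\{1,\ \alpha+\min\{\alpha^2/\tau^2,\ \alpha\ell\}\}\big).$$
2. *Uniformly over $n\ge10$, $0<\epsilon\le1/n$, $\alpha\le c\epsilon^4$, and $0\le\tau\le c\sqrt{n\alpha/\log n}$,*
$$\mathcal V_n^*=\Theta\big(\min\{n^2\alpha^2/\tau^2,\ n\alpha\ell\}\big).$$
3. *For $\tau=0$ and each fixed $\epsilon\in(0,1/10]$, uniformly in $n\ge5$ and $\alpha$,*
$$\mathcal V_n^*=\Theta(\min\{1,n\alpha\}).$$

The proof is in Appendix C. The restrictions on $\alpha$ and $\tau$ in Part 2 fit the setting of [8]. The bound (1) is vacuous unless $\alpha=\mathcal O(\epsilon^4)$. Moreover, the policy bound in [8, Theorem 2] contains a term of order $\tau^2$, which dominates the noise floor once $\tau\ge\sqrt{n\alpha}$.

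Part 3 separates on-policy from off-policy sampling. An MDP with $\mathcal O(1/\alpha)$ states can force a constant error on $\epsilon$-greedy Q-learning. By the remark after Theorem 1, forcing such an error off-policy requires $e^{\Omega(1/\alpha)}$ states.

## 4 Proof of Theorem 1

We first bound the error of one entry at its own update times. We then transfer this bound to all other times and solve the resulting inequality.

### 4.1 Long-Run Averages

Fix a sequence of time intervals whose lengths tend to infinity. For a uniformly bounded process $G_k$, let $\langle G\rangle$ be the limit of the interval averages of $\mathbb EG_k$ along a fixed free ultrafilter. This functional is linear, positive, and normalized, so the inequalities of Jensen and Hölder apply. It is also shift invariant:
$$\langle G_{k+1}-G_k\rangle=0.\tag{3}$$
The intervals can be chosen so that $\langle\|x\|^2\rangle=\mathcal V$.

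For a state $s$ and a state–action pair $z$, let $\mathbf 1_s$ and $\mathbf 1_z$ indicate that $S_k=s$ and $(S_k,A_k)=z$. Put $\mu(z)=\langle\mathbf 1_z\rangle$ and $\langle G\mid z\rangle=\langle G\mathbf 1_z\rangle/\mu(z)$, and likewise for states.

**Proposition 1.** *Let Assumption 1 hold. Let the policies $\pi_k$ depend arbitrarily on the history, subject to*
$$\left|\log\frac{\pi_k(a\mid s)}{\pi^\circ(a\mid s)}\right|\le\beta+L\|x_k\|\quad\text{for all }k,s,a,\tag{4}$$
*where $\beta,L\ge0$ and $\pi^\circ$ is a fixed policy with positive entries. Put*
$$J=\log(2nm)+8+8n\beta,\qquad\theta_0=\max\Big\{48nHL,\ \sqrt{J/(\alpha H^2)}\Big\}.$$
*Then $\langle\|x\|^2\rangle^{1/2}\le5\alpha H^3\theta_0$.*

The policy (2) satisfies (4) in two ways. If $\epsilon>0$, take $\pi^\circ$ uniform, $\beta=\ell$, and $L=0$. If $\tau>0$, take $\pi^\circ$ to be (2) evaluated at $Q^*$, with $\beta=0$ and $L=2/\tau$. These choices give the bound on $\mathcal V$ in Theorem 1. Appendix A passes to the last iterate.

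We now prove the proposition. By (4), all action probabilities are bounded away from zero. By (3), $\mu(s')=\sum_z\mu(z)p(s'\mid z)$. Assumption 1 then implies that every $\mu(z)$ is positive. Define
$$\Lambda(\theta)=\max_z\log\langle e^{\theta\|x\|}\mid z\rangle,\qquad\Gamma=\sup_{\theta\ge\theta_0}\frac{\Lambda(\theta)}{\theta^2}.$$
Since $\|x_k\|\le2H$, the number $\Gamma$ is finite. Averaging over actions gives $\langle e^{\theta\|x\|}\mid s\rangle\le e^{\Lambda(\theta)}$ for every state $s$.

Fix $\theta\ge\theta_0$, a pair $z$, and a sign, and let $G_k=e^{\pm\theta x_k(z)}$.

### 4.2 The Error at Update Times

**Lemma 1.** $\log\langle G\mid z\rangle\le\gamma\Lambda(\theta)+\alpha\theta^2H^2/2$.

*Proof.* When $z$ is updated, the conditional mean of the target is within $\gamma\|x_k\|$ of $Q^*(z)$. The target lies in an interval of length $2H$. By Hoeffding's lemma, the conditional mean of $G_{k+1}$ is at most
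$$G_k^{1-\alpha}\,e^{\alpha\gamma\theta\|x_k\|}\,e^{\alpha^2\theta^2H^2/2}.$$
At all other times $G$ is unchanged, so (3) gives $\langle G_{k+1}\mid z\rangle=\langle G_k\mid z\rangle$. The inequalities of Hölder and Jensen yield
$$\langle G\mid z\rangle\le\langle G\mid z\rangle^{1-\alpha}e^{\alpha\gamma\Lambda(\theta)}e^{\alpha^2\theta^2H^2/2}.$$
Take logarithms and divide by $\alpha$. ∎

### 4.3 Transferring the Bound: A Tree Theorem Approach

The Markov chain tree theorem [2] states that the stationary probability of $s$ under an irreducible matrix $P$ is proportional to
$$\sum_{\mathcal T}\ \prod_{(i,j)\in\mathcal T}P(i,j),$$
where $\mathcal T$ ranges over the spanning trees directed toward $s$. Each tree uses at most one entry from each row. Suppose that another stochastic matrix satisfies $e^{-\delta_i}P(i,j)\le\tilde P(i,j)\le e^{\delta_i}P(i,j)$. Then positive invariant measures $\mu$ and $\tilde\mu$ of the two matrices satisfy
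$$\frac{\tilde\mu(s')}{\mu(s')}\le e^{2\sum_i\delta_i}\,\frac{\tilde\mu(s)}{\mu(s)}\quad\text{for all }s,s'.\tag{5}$$
Entrywise bounds of this kind are due to O'Cinneide [10]. We apply (5) to visit frequencies weighted by $G$.

**Lemma 2.** *For every pair $z'$,*
$$\log\langle G\mid z'\rangle\le\log\langle G\mid z\rangle+8n\beta+24nL\Gamma\theta+4\alpha\theta H.$$

*Proof.* Put $\tilde\mu(s,a)=\langle G\mathbf 1_{s,a}\rangle$ and $\tilde\mu(s)=\langle G\mathbf 1_s\rangle$. Define the stationary policies
$$\bar\pi(a\mid s)=\frac{\mu(s,a)}{\mu(s)},\qquad\tilde\pi(a\mid s)=\frac{\tilde\mu(s,a)}{\tilde\mu(s)}.$$
The measure $\mu$ is invariant for the chain with policy $\bar\pi$ and kernel $p$. Applying (3) to $G\mathbf 1_{s'}$ gives
$$\tilde\mu(s')=\sum_{z''\ne z}\tilde\mu(z'')p(s'\mid z'')+\tilde\mu(z)\tilde p(s'),\qquad\tilde p(s')=\frac{\langle G_{k+1}\mathbf 1_z\mathbf 1\{S_{k+1}=s'\}\rangle}{\tilde\mu(z)}.$$
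Here $\tilde p$ is a probability vector, because $\langle G_{k+1}\mid z\rangle=\langle G_k\mid z\rangle$. An update changes $x(z)$ by at most $2\alpha H$, so $\tilde p$ is within a factor $e^{\pm2\alpha\theta H}$ of $p(\cdot\mid z)$. Thus $\tilde\mu$ is invariant for the chain with policy $\tilde\pi$ in which $\tilde p$ replaces $p(\cdot\mid z)$.

We next compare the two policies. Fix $s$ and write $\langle h\rangle_G=\langle hG\mid s\rangle/\langle G\mid s\rangle$. We have $G\le e^{\theta\|x\|}$ and $\langle G\mid s\rangle\ge1/\langle G^{-1}\mid s\rangle\ge e^{-\Lambda(\theta)}$. Therefore
$$\langle e^{\theta\|x\|}\rangle_G\le e^{\Lambda(2\theta)+\Lambda(\theta)}\le e^{5\Gamma\theta^2}.$$
Since $L\le\theta$, Jensen's inequality gives
$$\langle e^{L\|x\|}\rangle_G\le e^{5L\Gamma\theta},\qquad\langle e^{-L\|x\|}\rangle_G\ge e^{-5L\Gamma\theta}.$$
Now $\tilde\pi(a\mid s)=\langle\pi_k(a\mid s)\rangle_G$, so (4) implies $|\log(\tilde\pi/\pi^\circ)|\le\beta+5L\Gamma\theta$. The same argument without the weight gives $|\log(\bar\pi/\pi^\circ)|\le\beta+L\Gamma\theta$. Hence
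$$|\log(\tilde\pi/\bar\pi)|\le\delta:=2\beta+6L\Gamma\theta.$$

Apply (5) with $\sum_i\delta_i=n\delta+2\alpha\theta H$. Passing from states to pairs costs another factor $e^{2\delta}$. The lemma follows because $\langle G\mid z'\rangle=\tilde\mu(z')/\mu(z')$ and $2(n+1)\le4n$. ∎

### 4.4 Solving the Inequality

The variable $e^{\theta\|x\|}$ is at most the sum of $G$ over the $2nm$ choices of pair and sign. Combine Lemmas 1 and 2, and use $4\alpha\theta H\le\alpha\theta^2H^2/2+8$. This gives
$$\Lambda(\theta)/H\le J+\alpha\theta^2H^2+24nL\Gamma\theta\qquad\text{for all }\theta\ge\theta_0.$$
Divide by $\theta^2$ and take the supremum. By the choice of $\theta_0$, we obtain $\Gamma/H\le2\alpha H^2+\Gamma/(2H)$. Hence $\Gamma\le4\alpha H^3$.

Finally, apply $(t^+)^2\le e^t$ to $t=\theta_0(\|x\|-\Gamma\theta_0)$. Since $\langle e^t\rangle\le1$,
$$\langle\|x\|^2\rangle^{1/2}\le\Gamma\theta_0+1/\theta_0\le5\alpha H^3\theta_0.$$
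This proves Proposition 1. ∎

## 5 Proofs of Theorems 2–4

Throughout this section, $\langle\cdot\rangle$ is chosen so that $\langle\|x\|^2\rangle=\mathcal V$. The *rate* of an event is the average of its indicator.

### 5.1 Building Blocks

If $Q_k(s,1)-Q_k(s,2)=t$, action 1 is chosen with probability
$$g(t)=\frac\epsilon2+\frac{1-\epsilon}{1+e^{-t/\tau}}.$$
The function $g$ is nondecreasing, satisfies $g(-t)=1-g(t)$, and obeys
$$g(-t)\le e^{-\ell}+e^{-t/\tau}\qquad(t>0).\tag{6}$$
The examples use the following components.

- **Source.** At the state $y$, action 1 has reward $\sigma w$, where $\sigma\in\{-1,1\}$ and $0<w\le1/2$. It leads to $s_+$ or $s_-$ with equal probabilities. Both actions at $s_\pm$ have reward $\pm1/2$ and lead to $o_1$. Action 2 at $y$ has reward 0 and leads to a buffer.
- **Buffers.** At $o_j$, action 1 stays put with reward 0. Action 2 has reward $-1$ and exits to a prescribed state. The buffer $o_0$ exits to $y$.
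- **Gates and traps** (Theorems 3 and 4 only). For $1\le j\le N$, the buffer $o_j$ exits to a gate $v_j$. One action at $v_j$ is called *forward*. It leads to a trap $t_j$ with a probability of at least $1/2$ that does not depend on $j$, and this is the only way to enter $t_j$. Both actions at $t_j$ have reward 0. They exit to a buffer with probability $1/(MR^j)$ and otherwise stay put. Here $R\ge2$ and $M=10/g(-1)^5$.

The *value* of a state is $\max_aQ_k(s,a)$. In each example, the following properties hold for $Q^*$ and are preserved by every update:

- Buffers and traps have value 0, and $s_\pm$ have values $\pm1/2$.
- At $y$ and at each gate, action 2 has Q-value 0 and action 1 has a Q-value in $[-1,1]$.
- The exit action of a buffer has a Q-value in $[-1,\gamma-1]$.

In particular, every action has probability at least $g(-1)>0$. A buffer lets the trajectory pass without transmitting any estimation error.

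Let $W_k=x_k(y,1)$, so that $\mathcal V\ge\langle W^2\rangle$. The value of $y$ is $X_k=(W_k+\sigma w)^+$. When $(y,1)$ is updated, $W$ becomes $(1-\alpha)W\pm\alpha\gamma/2$ with a fair sign. Let
$$U=\alpha\sum_{i\ge0}(1-\alpha)^i\xi_i,$$
where the $\xi_i$ are independent fair signs. Its variance lies in $[\alpha/2,\alpha]$.

To track large errors, define a *flag* $I_k$. It equals 1 if $-\sigma W_k>5w$, equals 0 if $-\sigma W_k<3w$, and otherwise keeps its previous value. Put $\eta=\langle I\mathbf 1_{y,1}\rangle$.

**Lemma 3.** *For continuous $h$, we have $\langle h(W)\mid y,1\rangle=\mathbb Eh(\gamma U/2)$. Suppose further that $w=\gamma u/10$ with $\sqrt\alpha\le u\le1/7$. Then:*

1. $\eta/\mu(y,1)\ge\langle\mathbf 1\{-\sigma W>5w\}\mid y,1\rangle\ge e^{-70u^2/\alpha}$.
2. $2\langle(W-60w)^+\mathbf 1_{y,1}\rangle\le w\eta$.
3. *The flag switches on at rate at most $10\alpha\eta$.*

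Both $W$ and $I$ change only on steps that end in $s_\pm$. Let $\mathcal C$ be a set of states containing neither $s_+$ nor $s_-$. Applying (3) to $h(W,I)\mathbf 1\{S\in\mathcal C\}$ shows that the $h(W,I)$-weighted rates of entering and leaving $\mathcal C$ are equal. We call this *flow balance*.

Let $f_j$ and $b_j$ be the rates of the forward action and the other action at $v_j$. Write $\langle\cdot\rangle_j$ for the average conditional on the forward action at $v_j$. Call a gate $j\ge2$ *permeable* if $f_j\ge f_{j-1}/(2R)$.

**Lemma 4.** *If $R^{N-1}f_N\ge4f_1$, then a permeable gate exists, and every bounded $h\ge0$ satisfies*
$$\langle h(W)\rangle\ge\tfrac18\min_{j\text{ permeable}}\langle h(W)\rangle_j.$$

Both lemmas are proved in Appendix B. Lemma 4 leaves two tasks for each chain of gates. We must show that enough flow reaches the last gate, and that $W$ is large when a permeable gate is crossed.

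### 5.2 Proof of Theorem 2

Use the states $y,s_+,s_-,o_1,o_0$, with $\sigma=1$. Action 2 at $y$ leads to $o_1$, and $o_1$ exits to $o_0$.

The exit probability at $o_1$ is exactly $g(-1)$, and that at $o_0$ is at least $g(-1)$. By flow balance, each of $\mu(y)$, $\mu(o_0)$, and $\mu(s_+)+\mu(s_-)$ is at most $\mu(o_1)$. Hence $\mu(o_1)\ge1/4$. Flow balance for $\{o_0,y\}$ also gives $\langle W^2\mid o_1\rangle=\langle W^2\mid y\rangle$. Therefore
$$\mathcal V\ge\tfrac14\langle W^2\mid y\rangle.$$

Let
$$u=\min\left\{\frac17,\ \sqrt{\frac{\alpha\ell}{70}},\ \frac{\gamma\alpha}{175\tau}\right\}.$$
It suffices to prove $\mathcal V\ge c\max\{\alpha,u^2\}$.

If $u<\sqrt\alpha$, take $w=1/2$. Action 1 at $y$ then always has probability at least $1/2$. Lemma 3 gives
$$\langle W^2\mid y\rangle\ge\tfrac12\mathbb E(\gamma U/2)^2\ge\gamma^2\alpha/16.$$

If $u\ge\sqrt\alpha$, take $w=\gamma u/10$. By (6), $g(-4w)\le2e^{-70u^2/\alpha}$. Lemma 3(1) therefore gives
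$$\langle\mathbf 1\{W<-5w\}\mathbf 1_y\rangle\ge\mu(y,1)/2.$$
On the other hand, $g(0)=1/2$ implies $\langle\mathbf 1\{W\ge-w\}\mathbf 1_y\rangle\le2\mu(y,1)$. Thus $W<-w$ on at least one fifth of the visits to $y$, and $\mathcal V\ge w^2/20$. ∎

### 5.3 Proof of Theorem 3

In this example, a large underestimate stops the learner from trying action 1 at the source. The error then lasts long enough to spread to all the gates, which open the way to the deepest trap.

**Construction.** Take $\sigma=1$, and let action 2 at $y$ lead to $o_1$. At $v_j$, action 1 has reward $-\gamma w/2$ and leads to $y$. We call this action a *read*. Action 2 is forward: it has reward 0 and leads to $t_j$. The trap $t_j$ exits to $o_{j+1}$ for $j<N$, and $t_N$ exits to $o_0$.

Write $Q_k(v_j,1)=\gamma(d_j-w/2)$, suppressing the time index. Then $d_j\in[0,1]$, and a read replaces $d_j$ by $(1-\alpha)d_j+\alpha X$.

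Set
$$N=\left\lfloor\frac n{10^4}\right\rfloor,\qquad u=\min\left\{\frac17,\ \sqrt{\frac{N\alpha\ell}{280}},\ \frac{\gamma^2N\alpha}{11200\,\tau}\right\},\qquad w=\frac{\gamma u}{10}.$$
If $N<4$, Theorem 2 already gives the result. Otherwise $u^2\ge c\Psi$, and Theorem 2 again suffices if $u<\sqrt\alpha$. So assume that $N\ge4$ and $u\ge\sqrt\alpha$. Put
$$\kappa=\min\{\ell,\ \gamma w/(4\tau)\},\qquad q=2e^{-\kappa},\qquad R=1/(44q).$$
The hypotheses of the theorem give $\kappa\ge\log n$. Together with (6) and the choice of $u$, this yields
$$g(-\gamma w/4)\le q\le\frac1{5000N},\qquad R\ge e^{\kappa/2}\ge8,\qquad\frac{70u^2}{\alpha}\le\frac{N\kappa}4.\tag{7}$$

**Step 1: flow reaches the last gate.** Let $\nu=\langle I\mathbf 1_y\rangle$. While the flag is on, $W\le-3w$. Hence $X=0$ at these times, and $\eta\le q\nu$. Consider
$$G=\sum_j\big(Id_j+(1-I)(d_j-61w)^+\big).$$
It changes only in the following ways.

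- A flagged read at $v_j$ decreases $G$ by $\alpha d_j$.
- An unflagged read increases $G$ by at most $\alpha(X-61w)^+=\alpha(W-60w)^+$, by convexity.
- Switching the flag on increases $G$ by at most $61Nw$. Switching it off does not increase $G$.

Every read is followed by a visit to $y$ with the same $W$. At that visit, action 1 has probability at least $1/2$ if $W>60w$. Thus (3) and Lemma 3(2)–(3) give
$$\sum_j\langle Id_j\mathbf 1_{v_j,1}\rangle\le610Nw\eta+w\eta\le611Nwq\nu.$$
Flagged reads with $d_j>w/4$ therefore have total rate at most $2444Nq\nu$.

By flow balance, $\nu$ equals the total rate of flagged reads plus the flagged forward rate at $v_N$. Flow balance also shows that each gate has flagged visit rate at most $\nu$. When $d_j\le w/4$, a read has probability at most $q$, so flagged reads of this kind have total rate at most $Nq\nu$. It follows from (7) that
$$f_N\ge(1-2445Nq)\nu\ge\nu/2.$$

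Since $g$ is nondecreasing, the event $W<-5w$ is at least as frequent among visits to $y$ as among updates of $(y,1)$. Lemma 3(1) then gives $\nu\ge e^{-70u^2/\alpha}\mu(y)$. Flow balance gives $\mu(y)\ge f_1$. Using (7) and $N\ge4$, we obtain
$$R^{N-1}f_N\ge8e^{(N-2)\kappa/2}\cdot\tfrac12e^{-N\kappa/4}f_1\ge4f_1.$$

**Step 2: permeable gates select large errors.** Fix a permeable gate $j$ and write $d=d_j$. The odds of the forward action against a read are
$$\phi(d)=\frac{1-g(\gamma(d-w/2))}{g(\gamma(d-w/2))}.$$
Consequently, for bounded functions $h$ of $(d,X)$,
$$f_j\langle h\rangle_j=\langle h\,\phi(d)\mathbf 1_{v_j,1}\rangle.\tag{8}$$
The function $\phi$ is decreasing. Since $g'\le g(1-g)/\tau$, its logarithm is $(1/\tau)$-Lipschitz. A read moves $d$ to $d'=d+\alpha(X-d)$, and $|d'-d|\le\alpha\le\tau$. Hence $\phi$ stays within a factor $e^{\pm1}$ of $\phi(d)$ between $d$ and $d'$.

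Put
$$\phi_0=\phi(3w/4)\le2q,\qquad\Phi(d)=\int_0^d(\phi(t)-\phi_0)^+\,dt,$$
and let $E=\{X\ge7w/8,\ \phi(d)\ge2e\phi_0\}$. On $E$ we have $d<3w/4$, so a read increases $\Phi$ by at least $\alpha w\phi(d)/(16e)$.

A read can decrease $\Phi$ only if $X\le d'<3w/4$. In that case $d\le d'/(1-\alpha)\le w$, and the decrease is at most $e\alpha w\phi(d)$. Applying (3) to $\Phi(d)$ and using (8) gives
$$\langle\mathbf 1_E\rangle_j\le16e^2\langle\mathbf 1\{X<3w/4\}\rangle_j.$$
Moreover, (8), the inequality $b_j\le f_{j-1}$, and permeability give
$$\langle\mathbf 1\{\phi(d)<2e\phi_0\}\rangle_j\le11q\,f_{j-1}/f_j\le22qR=\tfrac12.$$
Combining the last two bounds yields $\tfrac12\le120\langle\mathbf 1\{X<7w/8\}\rangle_j$.

Since $X<7w/8$ means $W<-w/8$, we have $\langle W^2\rangle_j\ge cw^2$. Lemma 4 now gives $\mathcal V\ge c\Psi$. ∎

### 5.4 Proof of Theorem 4

Step 2 above uses the smoothness of the policy. To cover $\tau=0$, we let the forward action itself read the source. The gates now open in response to an overestimate.

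**Construction.** Set
$$N=\left\lfloor\frac{n-4}3\right\rfloor,\qquad R=\frac1{5\epsilon},\qquad u^2=\frac{\alpha N\log R}{140},\qquad w=\frac{\gamma u}{10}.$$
Theorem 2 suffices if $N<210$, so assume $N\ge210$. Since $\ell/5\le\log R\le\ell$, the hypotheses give $\sqrt\alpha\le u\le1/7$ and $w^2\ge cn\alpha\ell$. Put $\rho=\epsilon/(1000N)$.

Take $\sigma=-1$, and let action 2 at $y$ lead to $o_0$. At $v_j$, action 1 is forward and has reward $-\gamma\rho w$. It leads to $y$ with probability $\rho$ and to $t_j$ otherwise. Action 2 has reward 0 and leads to $o_{\max(j-1,1)}$. The trap $t_j$ exits to $o_{\min(j+1,N)}$.

Write $Q_k(v_j,1)=\gamma\rho(d_j-w)$. Then $d_j\ge0$, and a forward action performs the update
$$d_j\leftarrow(1-\alpha)d_j+\alpha XB/\rho,\tag{9}$$
where $B$ is a fresh Bernoulli$(\rho)$ variable. The hypotheses on $\tau$ and $\alpha$, together with (6), give
$$g(-\gamma\rho w/2)\le\epsilon,\qquad32\alpha/(\epsilon\rho)\le1/9.\tag{10}$$

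Let $\tilde f_j$ and $\tilde b_j$ denote the flagged rates of the two actions at $v_j$. Put $F=\sum_jf_j$ and $\tilde F=\sum_j\tilde f_j$. Flow balance for $\{y,o_0\}$ gives $\rho F=\mu(y,1)$ and $\rho\tilde F=\eta$. For $j\ge2$, flow balance for $\{t_{j-1}\}\cup\{o_i,v_i,t_i:i\ge j\}$ gives
$$(1-\rho)\tilde f_{j-1}=\tilde b_j+\rho\sum_{i\ge j}\tilde f_i.\tag{11}$$
The same identity holds without flags, so $f_{j-1}\ge b_j$.

**Step 1: flow reaches the last gate.** Let $\zeta=1-d_j/(2w)$ and $\psi_j=(\zeta^+)^2\in[0,1]$. While the flag is on, $X\ge2w$. The update (9) then replaces $\zeta$ by a number that is at most
$$(1-\alpha)\zeta^++\alpha(1-B/\rho).$$
So the conditional mean of the new $\psi_j$ is at most $(1-\alpha)\psi_j+\alpha^2/\rho$. Applying (3) to $I\psi_j$ and using Lemma 3(3) gives
$$\langle I\psi_j\mathbf 1_{v_j,1}\rangle\le(\alpha/\rho)\tilde f_j+10\rho\tilde F.$$

By (10), the odds of action 2 against action 1 are at most $1/9$ if $d_j\ge3w/2$. Otherwise they are at most $2/\epsilon$, and $\psi_j\ge1/16$. In both cases they are at most $1/9+32\psi_j/\epsilon$. Hence
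$$\tilde b_j\le\tfrac29\tilde f_j+\frac{0.32}N\tilde F.$$
Summing (11) over $j=2,\dots,N$ gives
$$(1-\rho)(\tilde F-\tilde f_N)\le\big(\tfrac29+0.32+N\rho\big)\tilde F,$$
and so $\tilde f_N\ge\tilde F/3$. By Lemma 3(1), $\tilde F/F\ge e^{-70u^2/\alpha}=R^{-N/2}$. Therefore
$$R^{N-1}f_N\ge R^{N/2-1}F/3\ge4f_1.$$

**Step 2: permeable gates select large errors.** Equations (3) and (9) give $\langle d_j\rangle_j=\langle X\rangle_j$. Suppose that $j\ge2$ and that this average is at most $w/4$. By Markov's inequality, $d_j\le w/2$ on at least half of the forward actions. At those times, (10) shows that the odds of action 2 are at least $0.9/\epsilon$. Thus
$$f_{j-1}\ge b_j\ge0.45f_j/\epsilon>2Rf_j,$$
and gate $j$ is not permeable.

Every permeable gate therefore has $\langle X\rangle_j>w/4$. Lemma 4 gives $\langle(W-w)^+\rangle\ge w/32$. Since $W^2\ge4w(W-w)^+$, we conclude that $\mathcal V\ge w^2/8\ge cn\alpha\ell$. ∎

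**Remark.** The error in this construction also affects decisions. Theorem 1 gives $\langle W^2\rangle\le Cw^2$, so the Cauchy–Schwarz inequality yields $\langle\mathbf 1\{W>w\}\rangle\ge c$. For a constant fraction of the time, the greedy policy thus selects an action at $y$ whose suboptimality is of order $\sqrt{n\alpha\ell}$.

## 6 Conclusion

The worst-case noise floor of on-policy Q-learning can be bounded without any measure of how hard the MDP is to explore. What remains is a selection effect of order $\min\{n^2\alpha^2/\tau^2,\ n\alpha\log(m/\epsilon)\}$, which is absent under stationary policies. Our examples attain both entries of this minimum.

Several questions remain open. Our results concern the long run, and we do not improve the transient term of [8]. The examples for Theorems 3 and 4 use holding times that are exponential in $n$. We have not determined the sharp dependence on $n$ outside the stated parameter ranges, in particular for $\sqrt{n\alpha}\ll\tau\ll n\sqrt\alpha$. Finally, we have not optimized the dependence on the horizon.

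## References

[1] S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

[2] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8, 1989.

[3] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567, 2021.

[4] J. Denrell. Adaptive learning and risk taking. *Psychological Review* 114, 2007.

[5] J. Denrell and J. G. March. Adaptation as information restriction: The hot stove effect. *Organization Science* 12, 2001.

[6] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72, 2024.

[7] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041, 2020.

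[8] P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

[9] M. F. Norman. *Markov Processes and Learning Models*. Academic Press, 1972.

[10] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[11] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[12] G. Qu and A. Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. arXiv:2002.00260, 2020.

[13] R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

[14] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[15] S. D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*, 1991.

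[16] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

# Appendices

## A The Last Iterate in Theorem 1

We use a coupling of the kind that is classical for distance-diminishing learning models [9]. It needs only two properties of the learning policy. First, action probabilities are bounded away from zero. Second, the policy is $L'$-Lipschitz in $Q$ in total variation, for some finite $L'$. Both hold for (2) when $\tau>0$, for the policies of [8], and for stationary policies with positive entries.

Let $D$ be the period of the strongly connected graph with edges $\{(s,s'):\max_ap(s'\mid s,a)>0\}$. Run two copies of the algorithm from states in the same cyclic class. When their states differ, they move independently. When their states agree, couple the actions maximally, and use the same next state if the actions agree.

Call a step *common* if both copies use the same triple $(s,a,s')$. Let $\Delta$ be the distance between their Q-tables. A common step does not increase $\Delta$. A run of common steps that updates every pair multiplies $\Delta$ by at most $1-\alpha/H$.

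From any history, the expected time for the first copy to update every pair is at most some constant $T_0$. Starting from equal states, the probability that some later step is not common is therefore at most
$$L'T_0\Delta\sum_{i\ge0}(1-\alpha/H)^i=L'T_0H\Delta/\alpha.$$
This is at most $1/2$ when $\Delta$ is below some $\Delta_0>0$.

From any two states in the same cyclic class, there are paths of equal and bounded length to a common state. From there, a fixed finite path updates every pair often enough to reduce $\Delta$ from $2H$ to below $\Delta_0$. The coupling follows these paths with probability bounded away from zero.

Thus, given any history, the probability that all steps are eventually common is bounded away from zero. By Lévy's zero–one law, this event has probability one. Hence $\Delta\to0$ almost surely.

Let $e_k=\mathbb E\|x_k\|^2$. Starting the second copy from the law of $(Q_D,S_D)$ shows that $e_{k+D}-e_k\to0$. Any $D$ consecutive states are distinct, so $\|Q_{k+j}-Q_k\|\le2\alpha H$ for $0\le j\le D$.

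Choose $k_i\to\infty$ with $e_{k_i}\to\mathcal V^+$. Let $T_i\to\infty$ so slowly that $T_i\sup_{k\ge k_i}|e_{k+D}-e_k|\to0$. Uniformly on the intervals $[k_i,k_i+T_i)$,
$$\sqrt{e_k}\ge\sqrt{\mathcal V^+}-2\alpha H-o(1).$$
Proposition 1, applied to these intervals, gives $\sqrt{\mathcal V^+}\le5\alpha H^3\theta_0+2\alpha H\le6\alpha H^3\theta_0$. ∎

## B Proofs of the Technical Results in Section 5

### B.1 Proof of Lemma 3

Let $Th(t)=\mathbb Eh((1-\alpha)t+\alpha\gamma\xi_0/2)$. By (3), $\langle h(W)\mid y,1\rangle=\langle Th(W)\mid y,1\rangle$. For continuous $h$, the functions $T^ih$ converge uniformly on $[-\gamma/2,\gamma/2]$ to $\mathbb Eh(\gamma U/2)$. This proves the first claim.

**Part 1.** The first inequality follows from the definition of the flag. For the second, approximate the indicator from below by continuous functions. By symmetry, it then suffices to bound $\mathbb P(U>u)$ from below.

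Let $v=\operatorname{Var}U\in[\alpha/2,\alpha]$ and $t=7u/\alpha\le1/\alpha$. We have $\log\cosh a\ge a^2/3$ for $|a|\le1$, and $\log\cosh a\le a^2/2$ for all $a$. Hence
$$\mathbb Ee^{tU}\ge e^{t^2v/3},\qquad\mathbb Ee^{2tU}\le e^{2t^2v}.$$
By the Paley–Zygmund inequality, the event $e^{tU}>\frac12\mathbb Ee^{tU}$ has probability at least
$$\tfrac14e^{-4t^2v/3}\ge e^{-70u^2/\alpha}.$$
On this event, $U>tv/3-(\log2)/t\ge7u/6-u/10>u$.

**Part 2.** Hoeffding's inequality gives $\mathbb P(U>t)\le e^{-t^2/(2\alpha)}$ for $t>0$. Since $\gamma/2=5w/u$,
$$2\,\mathbb E(\gamma U/2-60w)^+=\frac{10w}u\,\mathbb E(U-12u)^+\le\frac{10w}u\cdot\frac\alpha{12u}e^{-72u^2/\alpha}\le we^{-70u^2/\alpha}.$$
Multiply by $\mu(y,1)$ and apply Part 1.

**Part 3.** Let $Z=-\sigma W$ and $\chi(z)=((5w-z)^+)^2$. For $z\in[3w,5w]$, one update increases $\chi$ in expectation by at most
$$2\alpha z(5w-z)+\alpha^2z^2+\alpha^2\gamma^2/4\le(12+1+25)\alpha w^2.$$
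Here we used $\alpha\le u^2\le1/49$. By monotonicity, the same bound holds for $z>5w$.

Apply (3) to $I\chi(Z)$. Switching the flag on leaves this quantity at zero, while switching it off removes at least $4w^2$. The flag therefore switches off at rate at most $38\alpha\eta/4\le10\alpha\eta$. By (3) applied to $I$, it switches on at the same rate. ∎

### B.2 Proof of Lemma 4

From any state outside the traps, a trap is entered within five steps with probability at least $g(-1)^5/2$. The longest route needed is $o_0,y,s_\pm,o_1,v_1,t_1$. Thus the total frequency of the states outside the traps is at most $M$ times the rate of trap entries. Every trap has mean holding time at least $M$, so the traps have total frequency at least $1/2$.

Flow balance for $\{t_j\}$ shows that $\mu(t_j)$ is proportional to $R^jf_j$, and that $\langle h(W)\mid t_j\rangle=\langle h(W)\rangle_j$.

Let $\Sigma=\sum_jR^jf_j$. By hypothesis, the term $j=1$ is at most $\Sigma/4$. A gate $j\ge2$ that is not permeable satisfies $R^jf_j<\frac12R^{j-1}f_{j-1}$, so these gates together contribute at most $\Sigma/2$. Permeable gates therefore contribute at least $\Sigma/4$, and their traps have total frequency at least $1/8$. ∎

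## C Proof of Corollary 1

Part 1 follows from Theorems 1 and 2 and the bound $\mathcal V\le4H^2$.

In Part 2, the hypotheses give $\ell\ge\log n$ and $n\alpha\ell\le c\epsilon^2$. Hence
$$\Psi=\min\{n^2\alpha^2/\tau^2,\ n\alpha\ell\}\ge n\alpha\log n.$$
Theorem 1 then gives $\mathcal V_n^*\le C\Psi$. If $\tau\ge\alpha$, Theorem 3 applies because $\tau\log n\le c\sqrt\Psi$. If $\tau<\alpha$, Theorem 4 applies because $\alpha\le\sqrt c\,\epsilon\sqrt{\alpha/(n\ell)}$. In both cases we take the constant in the corollary sufficiently small.

In Part 3, the upper bound again follows from Theorem 1 and $\mathcal V\le4H^2$. For the lower bound, let $n'=\min\{n,\lfloor c\epsilon^2/\alpha\rfloor\}$. If $n'\ge5$, apply Theorem 4 with $n'$ in place of $n$. Otherwise $\alpha$ is bounded below by a constant depending on $\epsilon$ and $\gamma$, and Theorem 2 applies. ∎
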